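# RIGIDITY OF DIFFERENTIABLE SET-VALUED MAPS IN NACHI–PENOT SENSE AND THE TYPE OF THE TARGET SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a closed-valued map into a Banach space $Y$, differentiable in the sense of Nachi–Penot on an open convex set. We ask whether $F=h+C$, with $h$ a regular function and $C$ a fixed set. If one value of $F$ is bounded, this holds with $h$ Fréchet differentiable. For unbounded values, with $h$ taken modulo the lineality space of $C$, the answer depends on the geometry of $Y$. We obtain $h$ of class $C^1$ if $Y$ has type 2 and the derivative is continuous, and $h$ Lipschitz if $Y$ is separable of type 2 and the derivative is bounded.

For Hölder derivatives the critical exponent is $2/p_Y-1$, where $p_Y$ is the supremum of the types of $Y$. Above it, $h$ is of class $C^1$. Below it, there is a map on the plane with no Lipschitz or Gâteaux differentiable selection on any open subset of the unit square.

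*2020 Mathematics Subject Classification:* 49J53, 26E25, 46B07, 54C65.

*Key words:* Set-valued maps, generalized differentiation, variational inclusions, Rademacher type, closed subgroups, selections.

## 1. Introduction

We study set-valued maps $F$ between Banach spaces $X$ and $Y$ which satisfy, at every point of an open convex set,

$$F(x+v)\subset F(x)+A(x)v+o(\|v\|)\mathbb B_Y, \tag{1.1}$$

where $A(x)$ is a continuous linear operator. Together with lower semicontinuity, this is the differentiability introduced by Nachi and Penot [13] in their work on inverse mapping theorems. It has since been used to solve variational inclusions

$$0\in f(x)+g(x)+F(x)-K, \tag{1.2}$$

where $f$ is smooth, $g$ has divided differences and $K$ is a closed convex cone.

In 1972, Robinson [15] extended Newton's method to the problem $f(x)\in K$. Piétrus and Jean-Alexis [14] added the term $g$ and treated it by a secant step. In both works the set-valued part is constant. To let it vary with $x$, Gaydu, Yacinthe, Nuiro and Pietrus [9] considered (1.2) for a map $F$ with compact convex values satisfying (1.1) with bounded $A$.

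The obvious maps satisfying (1.1) are

$$F(x)=h(x)+C, \tag{1.3}$$

with $h$ differentiable and $C$ fixed. For these maps $h$ can be absorbed into $f$, and the set-valued part of (1.2) is constant again. It is therefore natural to ask *whether there are any others*. We have not found this question in the literature.

We answer it for maps with nonempty closed values. If one value is bounded, there are no others (Theorem 3.1). This settles the case considered in [9]. The proof is elementary and uses support functions, as in the calculus of Banks and Jacobs [3] and De Blasi [7].

Our main results concern unbounded, possibly nonconvex, values. Here $h$ is understood modulo the lineality space of $C$, and $p_Y$ denotes the supremum of the Rademacher types of $Y$.

- If $Y$ has type 2 and $A$ is continuous, then (1.3) holds with $h$ of class $C^1$. If $Y$ is separable of type 2 and $A$ is merely bounded, it holds with $h$ Lipschitz (Theorem 3.4).
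- If $A$ is locally $\alpha$-Hölder with $\alpha>2/p_Y-1$, then (1.3) holds with $h$ of class $C^1$ (Theorem 3.4). If $0<\alpha<2/p_Y-1$, there is a counterexample with values in $Y$, and it has no Lipschitz or Gâteaux differentiable selection on any open subset of a square (Theorem 3.7).
- If $Y=\mathbb R^m$, then with no assumption on $A$, (1.3) holds locally on a dense open set, with $h$ Lipschitz (Corollary 3.5).

The mechanism is the following. Along a segment, $F$ is translated by the integral of $A$. The circulation of $A$ around a triangle therefore belongs to the group of translations preserving $C$. This group need not be discrete, and the type of $Y$ governs whether it can contain these circulations without containing the lines they span.

Closed subgroups without lines were studied by Dobrowolski and Grabowski [8] and by Ancel, Dobrowolski and Grabowski [2]. The rounding argument that we apply to them is classical; see [10]. The closest analogue of our dichotomy is the lifting theorem of Bethuel and Zheng [4] (see also [5]): all circle-valued $W^{1,p}$ maps on a disc have $W^{1,p}$ liftings exactly when $p\ge2$. Our Example 1 uses the vortex from that theory. There the group is discrete and the threshold comes from the integrability of the map, whereas here it comes from the norm of the target.

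Section 2 collects the tools, and Section 3 contains the theorems and their proofs. The examples of Section 4 test the assumptions.

## 2. Background material

The spaces $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $F:\Omega\rightrightarrows Y$ has nonempty closed values. We write $e(S,S')=\sup_{y\in S}d(y,S')$ and

$$u(x,y):=d(y,F(x)).$$

**Definition 2.1** ([13], as used in [9]). *The map $F$ is N-P-differentiable at $x$ if it is lower semicontinuous at $x$ and there is $A\in\mathcal L(X,Y)$ such that*

$$\rho(v):=e(F(x+v),F(x)+Av)=o(\|v\|).$$

*The set of these operators is denoted by $\mathcal DF(x)$. A derivative field of $F$ is a map $A:\Omega\to\mathcal L(X,Y)$ with $A(x)\in\mathcal DF(x)$ for all $x$.*

The number $\rho(v)$ is the least one for which

$$u(x,y)\le u(x+v,y+Av)+\rho(v)\qquad\text{for all }y\in Y. \tag{2.1}$$

Suppose that $F$ is N-P-differentiable on $\Omega$. Then $u(\cdot,y)$ is lower semicontinuous by (2.1), and upper semicontinuous because $F$ is lower semicontinuous. Since $u(x,\cdot)$ is 1-Lipschitz, $u$ is jointly continuous.

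A continuous function of one variable whose lower right Dini derivative is nonnegative is nondecreasing. Applying this along segments, in both directions, gives the next lemma.

**Lemma 2.2.** *Let $D$ be convex, $\lambda\ge0$, and $\varphi:D\to\mathbb R$ continuous. If at each $x\in D$ one has $\varphi(x+v)\ge\varphi(x)-\lambda\|v\|-o(\|v\|)$ for $x+v\in D$, then $\varphi$ is $\lambda$-Lipschitz. In particular, $\varphi$ is constant if $\lambda=0$.*

For an operator field $A$ we use the Bochner integral

$$\int_{[x,x']}A:=\int_0^1A(x+t(x'-x))(x'-x)\,dt .$$

The *circulation* $\Pi(\Delta)$ of $A$ around an oriented triangle $\Delta$ is the sum of these integrals over its three sides.

**Definition 2.3.** *The stabilizer and the lineality space of a nonempty closed set $C\subset Y$ are*

$$G(C):=\{y\mid C+y=C\},\qquad L(C):=\{y\mid \mathbb Ry\subset G(C)\}.$$

The first is a closed subgroup and the second is a closed subspace. Neither changes when $C$ is translated. For $\xi\in Y/L(C)$, the set $\xi+C$ is well defined.

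**Definition 2.4.** *The space $Y$ has type $p\in[1,2]$ if there is $\tau$ such that*

$$\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|\le\tau\Big(\sum_i\|y_i\|^p\Big)^{1/p}$$

*for all finite families $(y_i)$, where the $\varepsilon_i$ are independent random signs. The supremum of these $p$ is denoted by $p_Y$.*

Type passes to quotients, and $p_Y$ is unchanged on passing to a closed subspace of finite codimension. Hilbert spaces and finite-dimensional spaces have type 2, and $L^p$ has type $\min(p,2)$ for $1\le p<\infty$; see [1]. We use two published theorems.

**Theorem 2.5** (Maurey–Pisier [12]). *If $Y$ is infinite-dimensional, then for every $n$ it contains a subspace 2-isomorphic to $\ell_{p_Y}^n$.*

**Theorem 2.6** (Jankov–von Neumann; see [11, Theorems 18.1 and 21.10]). *If $V$ and $Z$ are Polish spaces and $\Sigma\subset V\times Z$ is a Borel set projecting onto $V$, then $\Sigma$ contains the graph of a universally measurable map $V\to Z$.*

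We also need the following form of the rounding argument, for which we claim no novelty.

**Lemma 2.7.** *Let $Y$ have type $p>1$, and let $G\subset Y$ be a closed subgroup containing no line.*

*a) If $g$ can be written as a finite sum $\sum g_i$ with $g_i\in G$ and $\sum\|g_i\|^p$ arbitrarily small, then $g=0$.*

*b) Every Lipschitz curve in $G$ is constant.*

*Proof.* Fix $t\in[0,1]$, and let $\xi_i,\xi_i'$ be independent $\{0,1\}$-valued variables with mean $t$. Since $\sum\xi_ig_i\in G$, symmetrization gives

$$d(tg,G)\le\mathbb E\Big\|\sum(\xi_i-t)g_i\Big\|\le\mathbb E\Big\|\sum\varepsilon_i(\xi_i-\xi_i')g_i\Big\|\le\tau\Big(\sum\|g_i\|^p\Big)^{1/p}.$$

Thus $tg\in G$ for all $t\in[0,1]$. Hence $\mathbb Rg\subset G$ and $g=0$.

For b), split an increment of the curve into $N$ increments of norm $O(1/N)$ and apply a). □

## 3. Description of the N-P-differentiable maps

### 3.1. Bounded values

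**Theorem 3.1.** *Assume that $C:=F(x_0)$ is bounded for some $x_0\in\Omega$. Then $F$ is N-P-differentiable on $\Omega$ if and only if $F=h+C$ for a Fréchet differentiable function $h:\Omega\to Y$. In this case $\mathcal DF(x)=\{\nabla h(x)\}$ for all $x$.*

*Proof.* Sufficiency is clear. Conversely, let $A$ be any derivative field.

Fix $M>\operatorname{diam}C$ and put $\delta(x)=\min(\operatorname{diam}F(x),M)$. This function is lower semicontinuous and satisfies $\delta(x+v)\le\delta(x)+2\rho(v)$. It is therefore continuous, and it is constant by Lemma 2.2 applied to $-\delta$. Hence all values of $F$ are bounded.

For $y^*\in\mathbb B_{Y^*}$, let $\sigma(x,y^*)=\sup_{y\in F(x)}\langle y^*,y\rangle$. This function is lower semicontinuous in $x$, and

$$\sigma(x+v,y^*)\le\sigma(x,y^*)+\langle y^*,A(x)v\rangle+\rho(v). \tag{3.1}$$

Adding (3.1) for $y^*$ and $-y^*$, we see as before that the width $\sigma(\cdot,y^*)+\sigma(\cdot,-y^*)$ is constant. The inequality (3.1) for $-y^*$ then becomes a lower bound for $\sigma(x+v,y^*)$, and we obtain

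$$|\sigma(x+v,y^*)-\sigma(x,y^*)-\langle y^*,A(x)v\rangle|\le\rho(v).$$

Regard $Y$ as a closed subspace of $\ell_\infty(\mathbb B_{Y^*})$. We have shown that $h(x):=\sigma(x,\cdot)-\sigma(x_0,\cdot)$ is Fréchet differentiable as a map into this space, with $\nabla h=A$. In particular, $A$ is unique. The composition of $h$ with the quotient map by $Y$ has zero derivative and vanishes at $x_0$, so $h$ takes values in $Y$.

Finally, by (2.1), the continuous function $x\mapsto u(x,y+h(x))$ satisfies Lemma 2.2 with $\lambda=0$. Hence $d(y+h(x),F(x))=d(y,C)$ for all $y$, that is, $F(x)=h(x)+C$. □

**Remark 3.2.** On any open ball where the map $F$ of [9, Theorem 3.3] is N-P-differentiable, the step proposed there consists in minimizing $\|x-x_k\|$ subject to

$$(f+h+g)(x_k)+\big(\nabla(f+h)(x_k)+[x_{k-1},x_k;g]\big)(x-x_k)\in K-C,$$

where $[\cdot,\cdot;g]$ is the divided difference. This is the step of [14] for the function $f+h$, with the constant set $K-C$ in place of $K$. The choice of $A(x_k)$, whose optimization is suggested in [9, Section 5], is forced.

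Moreover, a bounded set cannot contain a nontrivial translate of itself. The assumption $F(x_k)\subset F(x_{k+1})$ of that theorem therefore means that $F(x_k)=F(x_{k+1})$.

### 3.2. Closed values

We first determine the behavior of $F$ along segments.

**Proposition 3.3.** *Let $A$ be a derivative field of $F$, let $x,x'\in\Omega$, and put $v=x'-x$. If $A$ is bounded on $[x,x']$ and $t\mapsto A(x+tv)v$ is strongly measurable, then*

$$F(x')=F(x)+\int_{[x,x']}A .$$

*Proof.* By (2.1) and Lemma 2.2, $u(\cdot,y)$ is Lipschitz on $[x,x']$, uniformly in $y$. Put

$$k(t)=\int_0^tA(x+sv)v\,ds,\qquad \varphi(t)=u(x+tv,y+k(t)).$$

Then $\varphi$ is Lipschitz. For almost every $t$, the derivative $\varphi'(t)$ exists and $k'(t)=A(x+tv)v$. At such a point, (2.1) gives $\varphi(t+s)\ge\varphi(t)-o(|s|)$ for both signs of $s$, so $\varphi'(t)=0$. Thus $u(x',y+k(1))=u(x,y)$ for every $y$, which is the assertion. □

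We come to the main theorem.

**Theorem 3.4.** *Let $F$ be N-P-differentiable on $\Omega$ with derivative field $A$. Fix $x_0\in\Omega$, put $C=F(x_0)$ and $L=L(C)$, and let $\pi:Y\to Y/L$ be the quotient map. Assume one of the following:*

*(i) $Y$ has type 2 and $A$ is continuous;*

*(ii) $A$ is locally $\alpha$-Hölder, with $2/p_Y-1<\alpha\le1$;*

*(iii) $Y$ is separable of type 2 and $\|A(x)\|\le\lambda$ on $\Omega$.*

*Then there is $h:\Omega\to Y/L$ such that $F(x)=h(x)+C$ for all $x\in\Omega$. In cases (i) and (ii), $h$ is of class $C^1$ and $\nabla h=\pi A$. In case (iii), $h$ is $\lambda$-Lipschitz.*

If $L$ is complemented, for instance if $C$ contains no line or $Y$ is a Hilbert space, we may compose $h$ with a linear right inverse of $\pi$. Every point of the graph of $F$ then lies on a $C^1$ selection in cases (i) and (ii), and on a Lipschitz selection in case (iii).

*Proof.* We begin with a reduction, valid once all values of $F$ are known to be translates of $C$. These values are then invariant under $L$. So $\pi F$ has closed values, determines $F$, and has derivative field $\pi A$. The stabilizer of $\pi C$ is $\pi G(C)$, which contains no line. Replacing $Y$ by $Y/L$, we may thus assume that $G:=G(C)$ contains no line.

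*Cases (i) and (ii).* Take $p=2$ in case (i). In case (ii), take $p>1$ such that $Y$ has type $p$ and $\alpha>2/p-1$. By Proposition 3.3, all values are translates of $C$, so the reduction applies. The same proposition shows that $\Pi(\Delta)\in G$ for every triangle $\Delta\subset\Omega$.

Fix $\Delta$, and let $\omega$ be the modulus of continuity of $A$ on this compact set. In both cases $\omega(r)=o(r^{2/p-1})$. Divide $\Delta$ into $N^2$ congruent triangles $\Delta_i$, oriented like $\Delta$, so that $\Pi(\Delta)=\sum_i\Pi(\Delta_i)$. A constant field has zero circulation. Hence, with $c$ the perimeter of $\Delta$,

$$\sum_i\|\Pi(\Delta_i)\|^p\le N^2\Big(\frac cN\,\omega\Big(\frac cN\Big)\Big)^p\longrightarrow0 .$$

Lemma 2.7 a) gives $\Pi(\Delta)=0$. The function $h(x)=\int_{[x_0,x]}A$ therefore satisfies

$$h(x+v)-h(x)=\int_{[x,x+v]}A=A(x)v+o(\|v\|),$$

and $F=h+C$ by Proposition 3.3.

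*Case (iii).* We proceed in four steps.

*Step 1: a measurable derivative.* Let $V$ be the nonempty intersection of $\Omega$ with an affine line or plane of direction $E$. Let $\Sigma_{m,n}$ be the set of pairs $(x,B)\in V\times\mathcal L(E,Y)$ such that $\|B\|\le\lambda$ and

$$u(x,y)\le u(x+v,y+Bv)+\|v\|/m$$

for all $y\in Y$ and all $v\in E$ with $\|v\|<1/n$ and $x+v\in V$. Since $u$ is continuous and $V$ is relatively open, $\Sigma_{m,n}$ is closed in $V\times\mathcal L(E,Y)$.

The Borel set $\bigcap_m\bigcup_n\Sigma_{m,n}$ contains the graph of $x\mapsto A(x)|_E$. By Theorem 2.6, $F|_V$ has a universally measurable derivative field $B$ with $\|B\|\le\lambda$. This field is Lebesgue measurable on $V$ and on every segment of $V$. Proposition 3.3 gives

$$F(x')=F(x)+\int_{[x,x']}B\qquad(x,x'\in V). \tag{3.2}$$

In particular, all values of $F$ are translates of $C$, and from now on we assume that $G$ contains no line.

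*Step 2: uniqueness on segments.* Suppose that $k:[x,x']\to Y$ is Lipschitz and that $F-k$ is constant on $[x,x']$. By (3.2), the map

$$z\mapsto k(z)-k(x)-\int_{[x,z]}B$$

is a Lipschitz curve in $G$. By Lemma 2.7 b),

$$k(x')-k(x)=\int_{[x,x']}B. \tag{3.3}$$

It follows that $I(x,x'):=\int_{[x,x']}B$ does not depend on the choice of $V$ and $B$. Also $\|I(x,x')\|\le\lambda\|x'-x\|$.

*Step 3: almost every rectangle has zero circulation.* Let $V$ be two-dimensional. Choose affine coordinates $(s,t)$ with unit basis vectors, and write $B=B_1\,ds+B_2\,dt$. Fix a bounded open coordinate rectangle $W=J_1\times J_2\subset V$, and redefine $B_1,B_2$ to be zero outside $W$. The circulation around the rectangle with opposite corners $z$ and $z+(a,b)$ is

$$R_{a,b}(z)=\int_0^a\big[B_1(z+(r,0))-B_1(z+(r,b))\big]dr+\int_0^b\big[B_2(z+(a,r))-B_2(z+(0,r))\big]dr .$$

By (3.2), it belongs to $G$ whenever both corners lie in $W$. Minkowski's inequality in $L^2(\mathbb R^2;Y)$ gives

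$$\|R_{a,b}\|_{L^2}\le|a|\,\|B_1-B_1(\cdot+(0,b))\|_{L^2}+|b|\,\|B_2(\cdot+(a,0))-B_2\|_{L^2}.$$

Translations are continuous in this space. So, for fixed $(a,b)$, we have $N\|R_{a/N,b/N}\|_{L^2}\to0$.

Now $R_{a,b}(z)$ is the sum of the $N^2$ vectors $R_{a/N,b/N}(z+(ia/N,jb/N))$, where $0\le i,j<N$. Let $S_N(z)$ be the sum of their squared norms. Then

$$\int_{\mathbb R^2}S_N(z)\,dz=N^2\|R_{a/N,b/N}\|_{L^2}^2\longrightarrow0 .$$

By Fatou's lemma, $\liminf_N S_N=0$ almost everywhere. Lemma 2.7 a), with $p=2$, shows that $R_{a,b}(z)=0$ for almost every $z$ such that $z$ and $z+(a,b)$ lie in $W$.

By Fubini's theorem there is $z_0=(s_0,t_0)\in W$ such that $R_{s-s_0,t-t_0}(z_0)=0$ for almost every $(s,t)\in W$.

*Step 4: every triangle has zero circulation.* By Step 3, the functions

$$k_1(s,t)=\int_{s_0}^sB_1(r,t_0)\,dr+\int_{t_0}^tB_2(s,r)\,dr,$$

$$k_2(s,t)=\int_{t_0}^tB_2(s_0,r)\,dr+\int_{s_0}^sB_1(r,t)\,dr$$

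agree almost everywhere on $W$. The first is $\lambda$-Lipschitz in $t$, and the second is $\lambda$-Lipschitz in $s$.

Let $J\subset J_1$ be the full-measure set of those $s$ for which $k_1(s,\cdot)=k_2(s,\cdot)$ almost everywhere. For $s,s'\in J$ we have

$$\|k_1(s,t)-k_1(s',t)\|\le\lambda|s-s'|$$

for almost every $t$, and hence for every $t$ by continuity. Thus $k_1$ is Lipschitz on $J\times J_2$, and this restriction extends to a Lipschitz function $k$ on $W$.

By (3.2), $u(z,y+k(z))=u(z_0,y)$ for $z\in J\times J_2$ and all $y$. By continuity the identity holds on $W$, so $F-k$ is constant on $W$. Formula (3.3) now shows that $B$ has zero circulation around every triangle in $W$.

Every triangle in $V$ can be divided into triangles each lying in such a rectangle $W$, so its circulation also vanishes. Any three points of $\Omega$ lie in a line or a plane, and therefore

$$I(x_0,x')-I(x_0,x)=I(x,x')\qquad(x,x'\in\Omega).$$

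The function $h=I(x_0,\cdot)$ is $\lambda$-Lipschitz, and $F=h+C$ by (3.2). □

In finite dimension, the bound on the derivative is automatic near most points.

**Corollary 3.5.** *Let $F:\Omega\rightrightarrows\mathbb R^m$ be N-P-differentiable on $\Omega$. Every point of some dense open subset of $\Omega$ has a neighborhood on which $F=h+C$, with $C$ closed and $h$ a Lipschitz function into $\mathbb R^m$.*

*Proof.* By Theorem 3.4 (iii), it suffices to find, in each open ball $U\subset\Omega$, a smaller ball on which $F$ has a bounded derivative field. Let $A$ be any derivative field.

Let $U_n$ be the set of $x\in U$ such that $u(x,y)\le u(x',y)+n\|x'-x\|$ for all $y$ and all $x'\in U$ with $\|x'-x\|<1/n$. These sets are closed in $U$ and, by (2.1), they cover $U$. By Baire's theorem we may shrink $U$ so that, for some $n$, all the functions $u(\cdot,y)$ are $n$-Lipschitz on $U$.

Consider the seminorms

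$$\nu_x(w)=\sup_{y\in\mathbb R^m,\ t\ne0}\frac{|u(x,y+tw)-u(x,y)|}{|t|}.$$

The kernel of $\nu_x$ is $L(F(x))$, and $(x,w)\mapsto\nu_x(w)$ is lower semicontinuous. By (2.1), for $x\in U$, for all $y$ and for both signs of $t$,

$$u(x,y)\le u(x,y+tA(x)v)+n|t|\,\|v\|+o(|t|).$$

Lemma 2.2, applied to $t\mapsto u(x,y+tA(x)v)$, gives $\nu_x(A(x)v)\le n\|v\|$.

Choose $x_1\in U$ at which $\dim\ker\nu_x$ is minimal, and put $H=(\ker\nu_{x_1})^\perp$. By lower semicontinuity and compactness of the unit sphere of $H$, there is $c>0$ such that $\nu_x\ge c\|\cdot\|$ on $H$ for all $x$ near $x_1$. For these $x$, minimality gives $\mathbb R^m=H\oplus\ker\nu_x$.

Let $P_x$ be the associated projection onto $H$. Since $F(x)$ is invariant under $\ker\nu_x$, we have $P_xA(x)\in\mathcal DF(x)$. Moreover,

$$c\|P_xA(x)v\|\le\nu_x(P_xA(x)v)=\nu_x(A(x)v)\le n\|v\|.$$

This is the required bounded field. □

### 3.3. Optimality of the exponent

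Put $Q_0=(0,1)^2$. From now on, triangles in $\mathbb R^2$ are positively oriented. The following proposition turns a field with suitable circulations into a counterexample.

**Proposition 3.6.** *Let $Z$ be a Banach space, let $A:\mathbb R^2\to\mathcal L(\mathbb R^2,Z)$ be continuous, and let $G$ be the closed subgroup generated by its circulations. Assume that for some $1<q<\infty$ there is a bounded operator $T:Z\to L^q(Q_0)$, injective on $G$, such that*

$$T\,\Pi(\Delta)=\mathbf 1_{\Delta\cap Q_0}\qquad\text{for every triangle }\Delta. \tag{3.4}$$

*Then $F(x):=\int_{[0,x]}A+G$ is N-P-differentiable on $\mathbb R^2$ with derivative field $A$, and its values are closed and contain no line. No selection of $F$ on a nonempty open subset of $Q_0$ is Lipschitz or Gâteaux differentiable.*

*Proof.* The definition of $G$ gives

$$F(x+v)=F(x)+\int_{[x,x+v]}A.$$

So the Hausdorff distance between $F(x+v)$ and $F(x)+A(x)v$ is $o(\|v\|)$, which implies N-P-differentiability.

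By (3.4), $T(G)$ consists of integer-valued functions. If $\mathbb Rg\subset G$, it follows that $Tg=0$, and hence $g=0$. The cosets of $G$ therefore contain no line.

Suppose that $k$ is a Lipschitz or Gâteaux differentiable selection on an open set $W\subset Q_0$. For $[x,x+v]\subset W$, put

$$\gamma(t)=T\Big(k(x+tv)-k(x)-\int_{[x,x+tv]}A\Big)\in T(G).$$

Since the increments of $\gamma$ are integer-valued, at each $t$ we have

$$\|\gamma(t+s)-\gamma(t)\|_{L^1}\le\|\gamma(t+s)-\gamma(t)\|_{L^q}^q=O(|s|^q).$$

Thus $\gamma$ has zero derivative as a curve in $L^1$, and $\gamma(1)=\gamma(0)=0$. Summing over the sides of a nondegenerate triangle $\Delta\subset W$ gives $T\,\Pi(\Delta)=0$, contrary to (3.4). □

**Theorem 3.7.** *Let $Y$ be any Banach space and let $0<\alpha<2/p_Y-1$. There is an N-P-differentiable map $F:\mathbb R^2\rightrightarrows Y$, with closed values containing no line and with a bounded $\alpha$-Hölder derivative field, which has no Lipschitz or Gâteaux differentiable selection on any nonempty open subset of $Q_0$. In particular, the conclusions of Theorem 3.4 fail on every open ball in $Q_0$.*

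*Proof.* Note that $\alpha<1$ and $p_Y<2$, so $Y$ is infinite-dimensional. Fix $q$ with $p_Y<q<2/(1+\alpha)$. Let $\mathcal Q_j$ be the family of the $4^j$ open dyadic subsquares of $Q_0$ of side $2^{-j}$. For $j\ge1$, let $\hat Q$ denote the parent of $Q\in\mathcal Q_j$.

*Step 1: the vectors.* We use Mazur's construction to choose subspaces $Y_j\subset Y$, with $Y_j$ 2-isomorphic to $\ell_{p_Y}^{4^j}$. Fix numbers $\epsilon_j>0$ with $\prod(1+\epsilon_j)\le2$.

Given $Y_0,\dots,Y_j$, take finitely many functionals of norm one that norm their span up to the factor $1+\epsilon_j$. The intersection of their kernels has finite codimension, so by Theorem 2.5 we can choose $Y_{j+1}$ inside it. Every element $z$ of the closed span $Z$ of the $Y_j$ then has a unique expansion $z=\sum_jP_jz$, with $P_jz\in Y_j$ and $\|P_j\|\le4$.

Since $q>p_Y$, each $Y_j$ has a basis $(y_Q)_{Q\in\mathcal Q_j}$ such that

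$$\|y_Q\|\le1,\qquad\Big\|\sum_{Q\in\mathcal Q_j}a_Qy_Q\Big\|\ge\frac12\Big(\sum_{Q\in\mathcal Q_j}|a_Q|^q\Big)^{1/q}. \tag{3.5}$$

*Step 2: the field.* Take a smooth function $\eta\ge0$ with integral 1 and compact support in $Q_0$. Let $\eta_Q$ be its rescaled copy with integral 1 supported in $Q$. Put

$$\psi_{Q_0}=\eta,\qquad \psi_Q=\eta_Q-\eta_{\hat Q}\quad(Q\neq Q_0).$$

We choose smooth one-forms $\omega_Q$ with $d\omega_Q=\psi_Q\,ds\wedge dt$ as follows.

- For $Q_0$, take $\omega_{Q_0}=\big(\int_0^s\eta(r,t)\,dr\big)dt$.
- For $Q\in\mathcal Q_1$, the function $\psi_Q$ has integral zero, so $\omega_Q$ can be chosen with compact support in $Q_0$.
- For smaller $Q$, pull back one of these four forms by the homothety taking $\hat Q$ onto $Q_0$.

For $Q\in\mathcal Q_j$ we then have $|\omega_Q|\le c2^j$ and $|\nabla\omega_Q|\le c4^j$. When $j\ge1$, the form $\omega_Q$ is supported in $\hat Q$. Define

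$$A=\sum_{j\ge0}A_j,\qquad A_j(x)v=2^{-j(1+\alpha)}\sum_{Q\in\mathcal Q_j}\langle\omega_Q(x),v\rangle\,y_Q .$$

Each point lies in the supports of at most four forms of a given generation. Hence $\|A_j\|\le4c2^{-j\alpha}$ and $\|\nabla A_j\|\le4c2^{j(1-\alpha)}$. The series converges uniformly and, since $0<\alpha<1$,

$$\|A(x)-A(x')\|\le8c\sum_j\min\big(2^{-j\alpha},\,2^{j(1-\alpha)}|x-x'|\big)\le c'|x-x'|^\alpha .$$

By Green's formula,

$$\Pi(\Delta)=\sum_j2^{-j(1+\alpha)}\sum_{Q\in\mathcal Q_j}\Big(\int_\Delta\psi_Q\Big)y_Q. \tag{3.6}$$

*Step 3: the operator.* Define $T_j:Y_j\to L^q(Q_0)$ by $T_jy_Q=2^{j(1+\alpha)}\mathbf 1_Q$. By (3.5),

$$\|T_j\|\le2\cdot2^{j(1+\alpha-2/q)}.$$

These bounds are summable by the choice of $q$, so $T=\sum_jT_jP_j$ is bounded on $Z$. By (3.6) and telescoping,

$$T\,\Pi(\Delta)=\lim_{n\to\infty}\sum_{j\le n}\sum_{Q\in\mathcal Q_j}\Big(\int_\Delta\psi_Q\Big)\mathbf 1_Q=\lim_{n\to\infty}\sum_{Q\in\mathcal Q_n}\Big(\int_\Delta\eta_Q\Big)\mathbf 1_Q=\mathbf 1_{\Delta\cap Q_0}.$$

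The last equality follows from dominated convergence. This proves (3.4).

Finally, if $g$ is a circulation, its coordinate along $y_Q$, for $Q\in\mathcal Q_j$, is

$$2^{-j(1+\alpha)}\int_{Q_0}(Tg)\,\psi_Q.$$

By additivity and continuity, the same formula holds for every $g\in G$. So $T$ is injective on $G$, and Proposition 3.6 applies. □

## 4. Examples

**Example 1.** We determine what happens at the critical exponent for $Y=L^p(Q_0)$, $1<p<2$. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$(A(x)v)(w)=\operatorname{Im}\frac{v}{x-w}\qquad(w\in Q_0).$$

A change of variables gives

$$\|A(x)-A(x')\|\le|x-x'|^{2/p-1}\Big\|\frac1\zeta-\frac1{\zeta-1}\Big\|_{L^p(\mathbb C)},$$

and the last norm is finite because $1<p<2$. The winding number formula gives $\Pi(\Delta)=2\pi\mathbf 1_{\Delta\cap Q_0}$. Proposition 3.6 therefore applies with $q=p$ and $T=(2\pi)^{-1}\mathrm{Id}$. Up to a fixed translation, $F(x)$ is the set of all $L^p$ determinations of $w\mapsto\arg(x-w)$.

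Combining this with Theorem 3.4, we see that for this space a locally $\alpha$-Hölder derivative forces the decomposition *if and only if* $\alpha>2/p-1$.

**Example 2.** In Theorem 3.4 (i) and (iii), type 2 cannot be weakened to $p_Y=2$. Define $p_j\in[4/3,2)$ by

$$\frac2{p_j}=1+\frac1{2\sqrt{j+1}},$$

and let $Y$ be the $\ell_2$-sum of the spaces $\ell_{p_j}^{4^j}$, $j\ge0$. For each $p<2$, all but finitely many summands have type $p$ with a common constant. Hence $Y$ has type $p$, and $p_Y=2$.

Repeat Steps 2 and 3 of the proof of Theorem 3.7 with the unit vector bases, with $q=4/3$, and with $2^{j(1+\alpha)}$ replaced by $2^j(j+1)^2$. Then $\|A_j\|\le4c(j+1)^{-2}$, so $A$ is bounded and continuous. Since $\|\cdot\|_{L^q}\le\|\cdot\|_{L^{p_j}}$ on $Q_0$, we also have

$$\|T_j\|\le(j+1)^2\,2^{-j/(2\sqrt{j+1})},$$

which is summable. Proposition 3.6 applies again.

**Example 3.** The bound on $A$ in Theorem 3.4 (iii) cannot be dropped, and Corollary 3.5 fails in Hilbert space, even for Lipschitz maps with convex values.

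Enumerate the bounded open intervals with rational endpoints as $(I_n)$. Choose pairwise disjoint, compact, nowhere dense sets $E_n\subset I_n$ of positive measure. By Zahorski's lemma (see [6, Chapter 2]), each $E_n$ supports a bounded, nonnegative, approximately continuous function with integral 1. Its primitive $h_n$ is everywhere differentiable and increases from 0 to 1. It is Lipschitz with some constant $c_n$, and $h_n'=0$ outside $E_n$.

With $\epsilon_n=2^{-n}/(1+c_n)$, put

$$\Psi(t,y)=\sum_{n\ge1}\epsilon_n\sqrt{1+(y_n-h_n(t))^2},\qquad F(t)=\{(y,r)\in\ell_2\times\mathbb R\mid r\ge\Psi(t,y)\}.$$

The map $F$ has closed convex values and is Lipschitz for the Hausdorff distance. The vector $a(t)=(h_n'(t))_n$ has at most one nonzero coordinate. By dominated convergence,

$$\sup_y|\Psi(t+s,y+sa(t))-\Psi(t,y)|\le\sum_n\epsilon_n|h_n(t+s)-h_n(t)-sh_n'(t)|=o(|s|).$$

Thus $F$ is N-P-differentiable on $\mathbb R$, with derivative $s\mapsto(sa(t),0)$.

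However, *no two values of $F$ at distinct points are translates of each other*. Suppose that $F(t')=F(t)+(z,r)$ with $t<t'$. Then $\Psi(t',y)=\Psi(t,y-z)+r$ for all $y$. Minimizing in the single variable $y_n$ gives $z_n=h_n(t')-h_n(t)$. This equals 1 for the infinitely many $n$ such that $I_n\subset(t,t')$, contradicting $z\in\ell_2$.

**Example 4.** The map $F(t)=[|t|,\infty)$ has the bounded derivative field $A(t)=\operatorname{sign}t$, with $A(0)=0$. So $h$ need not be differentiable in Theorem 3.4 (iii).

Next, consider

$$F(t)=\{(y_1,y_2)\in\mathbb R^2\mid y_2\ge t^2e^{y_1}\}.$$

For $t\ne0$ we have $F(t)=F(1)-(\log t^2,0)$. At $0$ the map is lower semicontinuous and $F(t)\subset F(0)$, so $0\in\mathcal DF(0)$. Thus $F$ is N-P-differentiable on $\mathbb R$. But $F(0)$ is a half-plane and the other values are not. The dense open set in Corollary 3.5 can therefore be a proper subset.

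**Example 5.** In Examples 1, 3 and 4 of [9], one coordinate of $F(x)$ ranges over $P(x)\,[10^{-200},1]$, where $P$ is a nonconstant polynomial. The corresponding width is $(1-10^{-200})|P(x)|$, which is constant on no nonempty open set. By Theorem 3.1, these maps are not N-P-differentiable on any nonempty open set. The computations reported for them thus fall outside the hypotheses of [9, Theorem 3.3].

## 5. Concluding remarks

For maps with bounded values, N-P-differentiability on an open convex set allows only a rigid translation of one set. A Newton-type method for (1.2) in which such values change shape needs another notion of derivative. For unbounded values with a continuous derivative, the shape is still fixed. Whether the translation can be chosen differentiably then depends on the geometry of $Y$.

Three points remain open.

- We have settled the endpoint $\alpha=2/p_Y-1$ for $L^p(Q_0)$, $1<p<2$, but not for an arbitrary space.
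- For continuous derivatives, type 2 is sufficient, while $p_Y=2$ is necessary (Theorem 3.7) but not sufficient (Example 2). We do not know the exact class of spaces.
- Separability is used in Theorem 3.4 (iii) only to obtain a measurable derivative. We do not know whether it can be removed.
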